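# Distance Constrained Vehicle Routing on Bounded Treewidth and Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *distance constrained vehicle routing* problem (DVRP), the clients of an $n$-vertex graph with integer lengths must be covered by as few tours as possible. Each tour passes through a depot and has length at most $D$. Nagarajan and Ravi gave a 2-approximation on trees and an $O(\log D)$-approximation on symmetric metrics. Friggstad and Swamy improved the second ratio to $O(\min\{OPT,\log D/\log\log D\})$.

We extend the guarantee for trees, up to $\epsilon$, to directed or undirected graphs of bounded treewidth. For treewidth $w$ we obtain a $(2+\epsilon)$-approximation in time $2^{\mathrm{poly}(w,1/\epsilon,\log\log(nD))}$ times a polynomial in the input size. For fixed $w$ and $\epsilon$ this is polynomial whenever $D\le 2^{\mathrm{polylog}\,n}$. For larger $D$ it is both pseudo-polynomial and quasi-polynomial.

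The main tool is a way of passing vehicles from one route to another so that each vertex sees few distinct budgets. On arbitrary directed graphs, the same tool bounds the integrality gap of the set covering relaxation by $O(\log\min\{OPT,\log D\})$. With the directed orienteering algorithm of Zhao and Xiao, this ratio is achieved in polynomial time.

**Keywords:** Vehicle Routing, Approximation Algorithms, Treewidth, Directed Graphs, Integrality Gap.

## 1 Introduction

### 1.1 Motivation

A working shift or a battery limits how far a vehicle can travel before it returns to its depot. DVRP asks how many vehicles are needed under such a limit [2, 3].

On a tree, the answer can be approximated within a factor of two by working upward from the leaves [1]. Cycles change the problem considerably. A vehicle bound for a remote client can then choose among many nearly shortest paths, and each choice serves different clients almost for free. Which paths it can afford depends on how much length it has to spare, and this amount varies over about $\log D$ scales. We show that a near-optimal solution needs very few of these scales at any one vertex.

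### 1.2 Problem formulation

The input consists of a simple directed graph $G=(V,A)$ with $n\ge4$ vertices, lengths $\ell:A\to\mathbb Z_{\ge0}$, a depot $r$, a nonempty set of clients $U\subseteq V\setminus\{r\}$, and an integer $D$. A *tour* is a closed walk from $r$, and it is *feasible* if its length is at most $D$. We assume that every client lies on a feasible tour. $OPT$ is the least number of feasible tours that cover $U$.

An undirected edge is treated as two opposite arcs. Treewidth refers to the underlying undirected graph, and $d$ denotes shortest-path distance. Logarithms are binary unless written $\ln$, and in asymptotic bounds they are taken to be at least 1.

The set covering relaxation has a variable for each feasible tour $\tau$:

$$(\mathcal{LP})\qquad \min\Big\{\sum_\tau x_\tau\ :\ \sum_{\tau\ni v}x_\tau\ge1\ \ \forall v\in U,\quad x\ge0\Big\}.$$

### 1.3 Our Results

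Our main result is a $(2+\epsilon)$-approximation on graphs of treewidth $w$ (Theorem 5). Up to a polynomial in the input size, its running time is

$$(\epsilon^{-1}\log n)^{O(w^4h^2/\epsilon^2)},\qquad\text{where } h=O\big(\min\{\log n,\ \log(\epsilon^{-1}\log D)\}\big).$$

For fixed $\epsilon$ and $D\le2^{\mathrm{polylog}\,n}$, this is polynomial even when $w$ is as large as $(\log n)^{1/5}$. For fixed $w,\epsilon$ and arbitrary $D$, the displayed factor is $(nD)^{o(1)}$, and it is also quasi-polynomial in $n$. We know of no earlier constant ratio for bounded treewidth, even for undirected graphs with polynomially bounded lengths.

Our second result concerns arbitrary directed graphs. We round any solution of $\mathcal{LP}$ of value $K^*$ to $O(K^*\log\min\{K^*,\log D\})$ feasible tours (Theorem 8). Using the directed orienteering algorithm of [7] to solve $\mathcal{LP}$ approximately, we get a polynomial-time $O(\log\min\{OPT,\log D\})$-approximation. The dependence on $OPT$ in [4] is linear, and that result needs symmetric distances.

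Section 2 develops the tools common to both results. Section 5 treats bi-criteria guarantees and routes that need not return to the depot.

**Remark:** Theorem 5 widens the class of graphs. It does not improve the known ratios on trees themselves. We also do not prove that ratio $2+\epsilon$ is attainable in polynomial time for exponentially large $D$, unless a tiny violation of $D$ is allowed (Corollary 10).

### 1.4 Related Work

Nagarajan and Ravi [1] gave a linear-time 2-approximation on trees. For symmetric metrics they gave an $O(\log D)$-approximation and an $(O(\log\frac1\gamma),1+\gamma)$ bi-criteria approximation. Friggstad and Swamy [4] obtained the ratio $O(\min\{OPT,\log D/\log\log D\})$ for symmetric metrics, with corresponding bounds on the integrality gap.

On trees, Dufay, Mathieu and Zhou [5] achieved a ratio of about $1.691+\epsilon$ in time polynomial in $n$ and $D$. Becker and Paul [6] gave an approximation scheme for trees that exceeds $D$ by a factor $1+\epsilon$.

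For directed graphs, Zhao and Xiao [7] recently gave a constant-factor approximation for orienteering. Greedy covering turns it into an $O(\log n)$-approximation for DVRP. Christalla and Traub [10] gave a 23-approximation for the directed problem in which all clients share one regret bound. We use the constant integrality gap for the asymmetric TSP, due to Svensson, Tarnawski and Végh [8], in the form proved by Traub and Vygen [9].

Several of our ingredients come from earlier work.

- Regret lengths, and cutting routes after bounding only their total regret, are from [4].
- Dyadic blocks of priorities were used for priority covering in [13].
- Our shifting of vehicles resembles linear grouping in bin packing [14].
- Our ticket rule is serial dictatorship, whose monotonicity is well known. The choice of ticket supplies was suggested by stable lotteries in committee selection [15].
- Geometric rounding on a shallow tree decomposition appears in [12]. A related rounding is used for capacitated routing in [11].
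- Closing a set of bags under lowest common ancestors is a standard device [16].

## 2 Budgets and handovers

Delete every vertex $v$ with $d(r,v)+d(v,r)>D$. Such vertices lie on no feasible tour, and the other vertices keep their distances to and from $r$. Define the *slack* of a vertex and the two *regrets* of an arc by

$$s(v)=D+1-d(r,v)-d(v,r)\ge1,$$
$$\ell^-(uv)=d(r,u)+\ell(uv)-d(r,v),\qquad \ell^+(uv)=\ell(uv)+d(v,r)-d(u,r).$$

Let $\Lambda=\max_v s(v)/\min_v s(v)\le D+1$. Regrets are nonnegative integers. Reversing all arcs preserves $s$ and exchanges $\ell^-$ with $\ell^+$. Every arc satisfies

$$s(u)-s(v)=\ell^+(uv)-\ell^-(uv)\le\ell^+(uv).\tag{1}$$

Take a walk $Q^-$ ending at $p$, followed by a walk $Q^+$ starting at $p$, and close it with shortest paths from and to $r$. By telescoping, this tour has length $d(r,p)+d(p,r)+\ell^-(Q^-)+\ell^+(Q^+)$. It is therefore feasible exactly when

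$$\ell^-(Q^-)+\ell^+(Q^+)<s(p).\tag{2}$$

### 2.1 A network with linear costs

Let $1/\epsilon$ be a positive integer. A *scale* is a sequence $R_1<\dots<R_k$ of powers of $1+\epsilon$, which we think of as regret budgets. Put $h=\max\{1,\lceil\log k\rceil\}$.

Given a scale, the network $N$ has a node $o$, and *copies* $v_i^-,v_i^+$ of each vertex $v$ for every $i$ with $R_i\le s(v)$. It has the following arcs, whenever their ends exist.

- $o\to v_i^-$ and $v_i^+\to o$, of cost 0.
- *Turn arcs* $v_i^-\to v_j^+$, of cost 1.
- For $uv\in A$ and $j\le i$, the arc $u_j^-\to v_i^-$ of cost $\ell^-(uv)/R_i$, and the arc $u_i^+\to v_j^+$ of cost $\ell^+(uv)/R_i$.

This network is strongly connected. Let $c(x,y)$ denote its shortest-path costs. A *route* is a walk from $o$ to $o$ with no other visit to $o$. Every route has exactly one turn arc, and its indices never increase as one moves away from that arc. A *plan* is a collection of routes that uses a copy of every client.

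**Lemma 1** *From a route of cost $C$ one can compute at most $C$ feasible tours that cover all vertices with a copy on the route.*

**Proof:** Remove $o$. For each node occurrence $x$, let $\phi(x)\in[0,C-1]$ be the cost of the non-turn arcs before $x$. Group the occurrences by $\lfloor\phi(x)\rfloor$. This gives at most $C$ subwalks, and the non-turn arcs of each cost less than 1 in total.

Fix a subwalk. Let $p$ be the vertex underlying its last $-$ node or its first $+$ node. If both nodes exist, they are copies of the same vertex. By monotonicity of the indices, every denominator $R_i$ on the subwalk is at most $s(p)$. So the underlying walk in $G$ satisfies (2). ■

### 2.2 Tracks and tickets

A *track* is a walk $P$ in $G$, together with a *class* $\kappa(P)\in\{1,\dots,k\}$, such that

- $R_{\kappa(P)}\le s(v)$ for every $v$ on $P$, and
- $s(u)<2s(v)$ whenever $u$ comes before $v$ on $P$.

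Its *load* is $\ell^+(P)/R_{\kappa(P)}$. A *position* is an occurrence of a vertex on a track.

Tracks arise from feasible tours. Choose on the tour an occurrence $p$ of a vertex of least slack, and call it the *pivot*. It splits the tour into $Q^-$ and $Q^+$. If $u$ comes before $v$ on $Q^+$, then (1) and (2) give

$$s(u)<s(v)+s(p)\le2s(v).\tag{3}$$

Hence $Q^+$ is a track for any class $\kappa$ with $R_\kappa\le s(p)$. The same holds for $Q^-$ in the reversed graph.

A *block* is a dyadic interval of $\{1,\dots,2^h\}$. The blocks form a binary tree whose leaves are the singletons. A block $I$ is *open at $v$* if $\max I\le k$ and $R_{\max I}\le s(v)/2$. A sub-block of an open block is open.

Fix a family of at most $K$ tracks, ordered by **non-increasing class**, and a vector $\delta\in\mathbb Z_{\ge0}^V$. For each non-singleton block $I$ separately, perform the following run.

1. Place $\delta_v$ *$I$-tickets* at every vertex $v$ where $I$ is open.
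2. Serve, in the fixed order, the tracks whose class lies in $I$. Each takes one $I$-ticket at its first position where one is left, if there is such a position.

**Claim 2** *Suppose one run starts with at least as many tickets at every vertex as a second run, and serves a subset of its tracks in the same order. Then a track served in both gets a ticket in the first run no later than in the second.*

**Proof:** We show inductively that the first run always has at least as many tickets left at each vertex. A track served only in the second run preserves this. A track served in both stops no later in the first run. If it stops at the same position, both stocks fall by one. If it stops strictly earlier, or gets a ticket only in the first run, then the second run has no ticket at that vertex. So the inequality is preserved in every case. ■

By Claim 2, if $\kappa(P)\in I'\subset I$ and neither block is a singleton, then $P$ gets its $I'$-ticket no later than its $I$-ticket.

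The *state* of a position on $P$ is the largest block whose ticket $P$ has taken at or before that position. If there is none, the state is $\{\kappa(P)\}$. The *label* of the position is the maximum of its state. Labels never decrease along a track, and they change only at vertices with $\delta_v>0$.

Let $Z_v(\delta)$ be the set of blocks that are open at $v$ and properly contain the state of some position at $v$. Put $u_v(\delta)=|Z_v(\delta)|$.

**Lemma 3**

*(a) If a position at $v$ has label $i$, then $R_i\le s(v)$.*

*(b) $\sum_v\delta_vu_v(\delta)\le hK$. Each $u_v$ is non-increasing in $\delta$, and $u_v(\delta)=0$ if $\delta_v\ge K$.*

*(c) There is a set $L_v$ of at most $h+1/\epsilon$ labels, independent of $\delta$, such that every position at $v$ has its label in $L_v$ or has a state whose parent is in $Z_v(\delta)$.*

**Proof:** (a) For a singleton state this is part of the definition of a track. Otherwise the ticket was taken at this position or an earlier one, say at vertex $u$. Then $R_i\le s(u)/2<s(v)$.

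(b) If $I\in Z_v(\delta)$, some track with class in $I$ found no $I$-ticket at $v$. So other tracks took all $\delta_v$ of them, which also forces $\delta_v<K$. Each track takes at most $h$ tickets in all, which gives the bound on the sum. By Claim 2, increasing $\delta$ can only enlarge states, so it can only shrink $Z_v$.

(c) The blocks open at $v$ are those contained in an initial segment of $\{1,\dots,2^h\}$. So at most $h$ of them are maximal. Put their maxima in $L_v$. Also put in $L_v$ every $i$ with $s(v)/2<R_i\le s(v)$. There are at most $1/\epsilon$ of these, since $(1+\epsilon)^{1/\epsilon}\ge2$. By (a), a state whose label is outside $L_v$ is open and not maximal. Its parent is therefore in $Z_v(\delta)$. ■

Labels rise along tracks, whereas indices can only fall along the $+$ part of a route. The next lemma resolves this. When the label of a track rises, the track takes over the vehicle of another track. Few new vehicles are needed.

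**Lemma 4** *Let a position at $v$ with label $i$ stand for the node $v_i^+$. The positions can be efficiently partitioned into walks of $N$, called chains, with these properties.*

*(a) The total cost of the chains is at most the total load of the tracks.*

*(b) All but at most $2\sum_v\delta_v$ chains are assigned to distinct tracks. An assigned chain starts at a copy of the first vertex of its track.*

*(c) Positions of one chain that have the same label lie on the same track.*

**Proof:** The *old label* of a position is the label of the preceding position on its track. For a first position, it is the class of the track. A position is a *promotion* if its label exceeds its old label. It *crosses* an integer $a$ if its old label is at most $a$ and its label exceeds $a$.

We first show that at most $\delta_v$ positions at $v$ cross a given $a$. These positions lie on distinct tracks. Let $P$ be the last of these tracks in the order, and let $I$ be the smallest block with $\kappa(P)\in I$ and $\max I>a$. Then $P$ took its $I$-ticket at its crossing position. Any other of these tracks $P'$ has $\kappa(P)\le\kappa(P')\le a$, so $\kappa(P')\in I$. It has no $I$-ticket before its crossing position, because its old label there is less than $\max I$. An $I$-ticket is still left at $v$ when $P'$ is served, since $P$ takes one later. Thus all these tracks take an $I$-ticket at $v$, and there are at most $\delta_v$ of them.

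Next we choose *feeders*. A position that is not a promotion feeds itself. List the promotions at $v$ twice, first by non-increasing label and then by non-increasing old label. The first $2\delta_v$ entries of the first list get no feeder. For $j>2\delta_v$, entry $j$ of the first list is fed by entry $j-2\delta_v$ of the second. No position feeds two positions.

Suppose entry $j>2\delta_v$ of the first list has label $a$. At least $j$ promotions at $v$ have label at least $a$. Any of them with old label at most $a$ crosses $a$ or $a-1$. So at least $j-2\delta_v$ of them have old label above $a$. Hence the old label of the feeder is strictly larger than $a$.

Whenever $x$ is fed by $y$ and $y$ is not first on its track $P$, link the position preceding $y$ to $x$. This link is an arc of $N$. Its cost is at most $\ell^+(e)/R_{\kappa(P)}$, where $e$ is the arc of $P$ entering $y$. Every arc occurrence on a track is charged at most once.

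Each position has at most one incoming link and at most one outgoing link. A link either advances along a track and keeps the label, or strictly lowers the label. So the links form no cycle, and they partition the positions into chains that satisfy (a) and (c). The first position of a chain either has no feeder or is fed by the first position of a track. In the second case we assign the chain to that track, which gives (b). ■

## 3 DVRP on graphs of bounded treewidth

Let $G$ have treewidth $w\ge1$. A plan is *$b$-sparse* if it uses at most $b$ distinct copies of each vertex. We show that a cheap sparse plan exists, and that dynamic programming can compete with it. Algorithm *twVR* proceeds as follows.

1. Round every slack down to a power of $1+\epsilon$. Use the distinct resulting values as the scale, and build $N$.
2. Compute a rooted tree decomposition of $G$ of width $O(w)$ and depth $O(\log n)$, with at most two children per node.
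3. Compute a plan by the dynamic program of Lemma 7.
4. Cut its routes into feasible tours by Lemma 1.

Step 2 uses two known results. A decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ [17]. A decomposition of width $w'$ can be converted in polynomial time into a binary one of width at most $3w'+2$ and depth $O(\log n)$ [18].

In step 1 we have $k\le\min\{n,\,2+\epsilon^{-1}\log\Lambda\}$. Set

$$b=21(w+1)h/\epsilon,\qquad M=n^3+27n.$$

**Theorem 5** *For $0<\epsilon\le1$, DVRP on directed graphs of treewidth $w$ has a deterministic $(2+\epsilon)$-approximation algorithm. Its running time is $(\epsilon^{-1}\log n)^{O(w^4h^2/\epsilon^2)}$ times a polynomial in the input size, where $h=O(\min\{\log n,\log(\epsilon^{-1}\log\Lambda)\})$ and $\Lambda\le D+1$.*

**Proof:** By Lemmas 6 and 7 below, step 3 runs in the stated time and finds a plan of cost at most $(1+2\epsilon)(2+9\epsilon)OPT\le(2+31\epsilon)OPT$. By Lemma 1, this cost bounds the number of tours. Run the algorithm with $1/\lceil31/\epsilon\rceil$ in place of $\epsilon$. ■

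### 3.1 A sparse plan

**Lemma 6** *There is a $b$-sparse plan of cost at most $(2+9\epsilon)OPT$ with at most $M$ arcs, counted with multiplicity.*

**Proof:** Let $K=OPT\le n$. Take an optimal solution in which each tour consists of at most $n$ simple shortest paths, and so has at most $n^2$ arcs. Choose a pivot on each tour.

*Hubs.* We first find a set $W\subseteq V$ with $|W|\le\epsilon K$ such that each component of the undirected graph $G-W$ has at most $2(w+1)$ neighbors and contains the pivots of fewer than $m=2(w+1)/\epsilon$ tours.

Root a tree decomposition of width $w$, and assign each tour to a node whose bag contains its pivot. Working upward, mark a node if at least $m$ tours are assigned to its subtree, not counting subtrees of nodes already marked. At most $K/m$ nodes are marked. Then mark all lowest common ancestors of marked nodes, which at most doubles their number. Let $W$ be the union of the marked bags, so that $|W|\le2(w+1)K/m=\epsilon K$.

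Each component of unmarked nodes carries fewer than $m$ tours. It is adjacent to at most one marked node above it and at most one below it. The bags that meet a component of $G-W$ all lie in one such component of the tree. Its neighbors in $G$ therefore lie in at most two marked bags. So $W$ has the required properties.

*Ticket supplies.* Consider the $K$ tracks $Q^+$. Give each the class of the rounded slack of its pivot. We find a vector $\delta$, zero outside $W$, with

$$\sum_v\delta_v\le2\epsilon K\qquad\text{and}\qquad u_v(\delta)\le h/\epsilon\quad\text{for all }v\in W.\tag{4}$$

For $\xi\in[0,K]^W$, round each $\xi_v$ independently to $\lfloor\xi_v\rfloor$ or $\lceil\xi_v\rceil$, preserving its mean. Call the result $\hat\delta$, and let $\bar u_v(\xi)=\mathbb E[u_v(\hat\delta)]$. This is a continuous function of $\xi$. By Brouwer's theorem, the map

$$\xi_v\mapsto\min\{K,\ \max\{0,\ \xi_v+\bar u_v(\xi)-h/\epsilon\}\}\qquad(v\in W)$$

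has a fixed point $\xi$. No coordinate of $\xi$ equals $K$, since then $\bar u_v(\xi)=0$ by Lemma 3(b). Hence $\bar u_v(\xi)\le h/\epsilon$ for all $v\in W$, with equality if $\xi_v>0$. Lemma 3(b) now gives

$$\frac h\epsilon\sum_v\lfloor\xi_v\rfloor=\sum_v\lfloor\xi_v\rfloor\,\bar u_v(\xi)\le\mathbb E\Big[\sum_v\hat\delta_vu_v(\hat\delta)\Big]\le hK.$$

Put $\delta=\lceil\xi\rceil$. Then $\sum_v\delta_v\le\epsilon K+|W|\le2\epsilon K$. Since $\delta\ge\hat\delta$ always, monotonicity gives $u_v(\delta)\le\bar u_v(\xi)$. This proves (4).

*Counting labels.* By Lemma 3(c), the positions at a vertex of $W$ have at most $h+1/\epsilon+2h/\epsilon\le4h/\epsilon$ distinct labels.

Now consider a position in a component of $G-W$. If its track has not yet visited $W$, its label is the class of a track whose pivot lies in that component. Otherwise its label is the one the track had at its last visit to $W$, which was at a neighbor of the component. So every vertex sees at most $m+2(w+1)\cdot4h/\epsilon\le10(w+1)h/\epsilon$ labels.

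*The plan.* Form chains by Lemma 4. Repeat the construction for the tracks $Q^-$ in the reversed graph, with their own vector $\delta$. Read backwards, these chains are walks on the $-$ copies in $N$, with the same costs. By (2), the two loads of each tour sum to less than $1+\epsilon$. So all chains together cost at most $(1+\epsilon)K$.

If both halves of a tour are assigned a chain, join the two chains by a turn arc at the pivot. Complete every other chain with a turn arc from or to a copy of index 1. Add the arcs at $o$. This gives at most $K+2\cdot4\epsilon K$ routes, of total cost at most $(2+9\epsilon)K$.

Every position lies on a route, so these routes form a plan. It uses at most $20(w+1)h/\epsilon+2\le b$ copies of each vertex, and at most $Kn^2+3\cdot9K\le M$ arcs. ■

The fixed point is used only to prove existence. The algorithm never computes it.

### 3.2 The dynamic program

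Storing exact vehicle counts for the copies in a bag would put $b$ in the exponent of $n$. We store rounded fractional counts instead, and restore integrality at the end.

**Lemma 7** *Suppose a $b$-sparse plan of cost $C$ with at most $M$ arcs exists. Then a plan of cost at most $(1+2\epsilon)C$ can be found in time $(\epsilon^{-1}\log n)^{O(w^2b^2)}$ times a polynomial in the input size.*

**Proof:** Let $B_t$ be the bag of node $t$ in the decomposition of step 2, and let $H=O(\log n)$ be a positive integer bounding its depth. Put $\beta=1+b\max_t|B_t|$ and $\eta=\epsilon/H$. Let $\Gamma$ consist of 0 and the powers of $1+\eta$ in $[1,3M]$. Then $|\Gamma|=O(\epsilon^{-1}\log^2n)$.

A *flow* $g$ is a nonnegative function on ordered pairs of distinct nodes of $N$. Its cost is $c(g)=\sum c(x,y)g(x,y)$. Its vector of net outflows is $\mathrm{ex}(g)$. A set of nodes is *$t$-small* if it contains $o$, has at most $\beta$ elements, and otherwise consists of copies of vertices in $B_t$.

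*The table.* An *entry* at $t$ is a triple $(Y,\pi,\mu)$. Here $Y$ is $t$-small, $\pi$ is a partition of $Y$, and $\mu$ is a flow on $Y$ with values in $\Gamma$.

A *step* to this entry chooses an entry $(Y_{t'},\pi_{t'},\mu_{t'})$ at each child $t'$ of $t$. It also chooses a $t$-small set $X\supseteq Y\cup\bigcup_{t'}Y_{t'}$, a set $F$ of ordered pairs of distinct nodes of $X$, and a flow $g$ on $X$. These must satisfy three conditions.

1. $X$ contains a copy of every client in $B_t$.
2. Form an undirected graph on $X$ from $F$ and all pairs that share a part of some $\pi_{t'}$. Every component of this graph meets $Y$, and every part of $\pi$ lies within one component.
3. $g\ge1$ on $F$, and $\mathrm{ex}(g)+\sum_{t'}\mathrm{ex}(\mu_{t'})=\mathrm{ex}(\mu)$.

The *value* of the entry is the minimum, over all steps, of $c(g)$ plus the values of the chosen child entries. It is $\infty$ if no step exists. We compute the value of the root entry $(\{o\},\{\{o\}\},0)$.

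There are $2^{O(\beta(h+\log w))}=2^{O(\beta^2)}$ small sets at each node. So there are $|\Gamma|^{O(\beta^2)}$ choices for everything except $g$. For each choice, the best $g$ is a minimum cost flow. This gives the running time.

*From the table to a plan.* Follow optimal steps down from the root entry. Let $F^*$ be the union of their sets $F$, and let $g^*$ be the sum of their flows $g$. By condition 3, $g^*$ is a circulation that is at least 1 on $F^*$. Its cost is the root value.

Regard $F^*$ as an undirected graph. By condition 2 and induction from the leaves, each part of each chosen partition is connected in $F^*$. So each node of a chosen set $X$ is connected to the corresponding $Y$, which lies in the parent's set $X$. By induction from the root, all these nodes are connected to $o$. By condition 1, they include a copy of every client.

By integrality of minimum cost circulations, we can compute an integral circulation that is at least 1 on $F^*$ and costs at most $c(g^*)$. Decompose it into simple cycles and keep one cycle through each pair of $F^*$, so that its size is polynomial. Take an Euler tour of the component of $o$, replace each pair by a shortest path in $N$, and split the walk at its visits to $o$. This is a plan whose cost is at most the root value.

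*Bounding the root value.* Let $z$ count the arcs of the given sparse plan. It is a circulation with $c(z)\le C$. Assign each used arc to one node $t$ whose bag contains the vertices underlying its ends. Let $z_t$ be the part of $z$ assigned to $t$, and let $z_{\le t}$ be the part assigned to the subtree of $t$.

Let $X_t$ consist of $o$ and the used copies of vertices in $B_t$. This set is $t$-small and satisfies condition 1. Put $Y_t=X_t\cap X_{\mathrm{par}(t)}$, with $Y_t=\{o\}$ at the root. The definition of a tree decomposition gives the following fact.

> $(*)$ If a vertex occurs in bags both inside and outside the subtree of $t$, then all its used copies lie in $Y_t$.

Let $F_t$ be the support of $z_t$. Let $\pi_t$ partition $Y_t$ by undirected connectivity in the support of $z_{\le t}$.

To check condition 2, take an undirected path in the support of $z_{\le t}$ between two nodes of $X_t$. It splits into arcs of $F_t$ and maximal subpaths in the supports of the flows $z_{\le t'}$ of the children. By $(*)$, the ends of such a subpath lie in $Y_{t'}$, so they share a part of $\pi_{t'}$. Hence the ends of the whole path are connected in the graph of condition 2. In particular, every part of $\pi_t$ lies in one component. Moreover, each node of $X_t$ has a path to $o$ in the support of $z$. By $(*)$, this path stays in the support of $z_{\le t}$ until it first meets $Y_t$. So every component meets $Y_t$.

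It remains to define the flows. By $(*)$, $\mathrm{ex}(z_{\le t})$ vanishes outside $Y_t$. Decompose $z_{\le t}$ into cycles and paths from nodes of positive excess to nodes of negative excess. Let $\nu_t(x,y)\le M$ be the number of paths from $x$ to $y$. Then $\nu_t$ is an integral flow on $Y_t$, it is zero at the root, and

$$\mathrm{ex}(\nu_t)=\mathrm{ex}(z_t)+\sum_{t'}\mathrm{ex}(\nu_{t'}),\qquad c(\nu_t)\le c(z_{\le t}).\tag{5}$$

Put $\alpha_t=(1+\eta)^{H-\mathrm{depth}(t)}$, so that $1\le\alpha_t\le e^\epsilon\le1+2\epsilon\le3$. Obtain $\mu_t$ from $\alpha_t\nu_t$ by rounding each nonzero value up to a power of $1+\eta$. For non-root $t$ we have $\alpha_t\nu_t\le\mu_t\le\alpha_{\mathrm{par}(t)}\nu_t$, so $\mu_t$ has values in $\Gamma$. Define

$$g_t=\alpha_tz_t+(\mu_t-\alpha_t\nu_t)+\sum_{t'}(\alpha_t\nu_{t'}-\mu_{t'}).$$

Every term is a nonnegative flow on $X_t$, and $g_t\ge z_t\ge1$ on $F_t$. By (5), condition 3 holds. We have thus defined a valid step at every node. The terms $\mu_t$ cancel in the sum, so the total cost is

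$$\sum_tc(g_t)=\sum_t\alpha_tc(z_t)+\sum_{t\ne\mathrm{root}}(\alpha_{\mathrm{par}(t)}-\alpha_t)\,c(\nu_t).$$

Bound $c(\nu_t)$ by $c(z_{\le t})$. The coefficient of each $c(z_t)$ then telescopes along the path to the root, and equals $\alpha_{\mathrm{root}}$. So the root value is at most $(1+2\epsilon)C$. ■

## 4 DVRP on general directed graphs

We now apply the tickets to a fractional solution. They single out one copy of each client that carries an $\Omega(1/h)$ share of its coverage. What remains is an instance of the asymmetric TSP. We use two known results.

- **Traub and Vygen [9].** In a strongly connected digraph with nonnegative costs, suppose a fractional circulation of cost $C$ has total value at least 2 on the arcs entering or leaving each nonempty proper vertex set. Then a closed walk through all vertices, of cost at most $23C$, can be found in polynomial time.
- **Zhao and Xiao [7, Theorem 1].** Given nonnegative vertex prizes in a directed graph, one can find in deterministic polynomial time a feasible tour whose prize is within a constant factor of the maximum.

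The second result approximately separates the dual of $\mathcal{LP}$. As in [1, 19], the ellipsoid method then gives a solution of value $O(OPT)$ with polynomial support. This is our only use of [7]. For symmetric distances, [21] can be used instead.

**Theorem 8** *On any directed graph, an explicitly given solution of $\mathcal{LP}$ of value $K^*$ can be rounded in polynomial time to $O(K^*\log\min\{K^*,\log\Lambda\})$ feasible tours that cover $U$. Hence the integrality gap is $O(\log\min\{OPT,\log D\})$, and with [7] this ratio is achieved in polynomial time.*

**Proof:** Replace $G$ by the complete digraph with lengths $d$. The regrets then satisfy the triangle inequality. We may assume that all $x_\tau\le1$ and that no tour repeats a client.

Let $q$ be the least even integer that is at least $n$ and at least the support size of $x$. Take $\lceil qx_\tau\rceil$ copies of each tour $\tau$. Since $K^*\ge1$, this gives $K$ tours with $q\le K\le2qK^*$. Each client lies on at least $q$ of them.

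*The scale.* Set $\epsilon=1$. For each tour, let $\rho$ be the slack of its pivot, rounded down to a power of 2. Sort the tours by increasing $\rho$. The scale consists of the values $\rho$ of every $(q/2)$-th tour and of the last tour. Thus $k\le\min\{n,\ 4K^*+1,\ 2+\log\Lambda\}$, and it suffices to find $O(hK^*)$ tours.

Give each tour the least class $\kappa$ with $R_\kappa\ge\rho$. Shortcut both halves past all vertices of slack less than $R_\kappa$. By (3), each nonempty half is now a track, in $G$ or in its reverse. By (2), its load is less than 2.

A client $v$ is removed from a tour only if $\rho\le s(v)<R_\kappa$. For fixed $v$, all such values $\rho$ lie strictly between the same two consecutive scale values, or all lie below $R_1$. So $v$ is removed from fewer than $q/2$ tours. It therefore remains on at least $q/4$ tracks $Q^+$, or on at least $q/4$ tracks $Q^-$. By symmetry it suffices to cover the set $U'$ of clients of the first kind. We use the tracks $Q^+$.

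*Ticket supplies.* We replace the fixed point of Lemma 6 by multiplicative weights. Give every $v\in U'$ weight 1, and repeat the following for $T=2^h\lceil\ln n\rceil$ rounds.

1. Let $\omega_v$ be the share of $v$ in the total weight. Put $\delta_v=\lceil K\omega_v\rceil$ on $U'$, and $\delta_v=0$ elsewhere.
2. Distribute the tickets and form the chains of Lemma 4.
3. Multiply the weight of each $v\in U'$ by $1+u_v(\delta)/2^h$.

In each round $\sum_v\delta_v\le K+n\le2K$. Lemma 3(b) gives $\sum_v\omega_vu_v(\delta)\le h$, so the final total weight is at most $n\exp(Th/2^h)$.

Let $\bar u_v$ be the average of $u_v$ over the rounds. We have $u_v\le2^h$, and $1+a\ge2^a$ for $a\in[0,1]$. So the final weight of $v$ is at least $2^{T\bar u_v/2^h}$. Comparing the two bounds gives $\bar u_v\le(h+1)/\ln2\le3h$.

**Claim 9** *Fix $v\in U'$. Choose a round and a position at $v$, independently and uniformly. Some label $i(v)$ occurs with probability at least $1/(28h)$.*

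**Proof:** Let $y(I)$ be the fraction of the positions at $v$ whose track has class in $I$. This does not depend on the round. For each block $I$ that is open at $v$ and has $y(I)>0$, put

$$\psi(I)=\sum_{I'\supseteq I,\ I'\text{ open at }v}\frac1{y(I')}.$$

Let $\mathcal S$ be the set of these blocks with $\psi(I)\le6h$. For a random position, sum $1/y(I)$ over the blocks $I\in\mathcal S$ that contain its class. If this sum is nonempty, it equals $\psi$ of the smallest such block. So it is always at most $6h$. Its expectation is $|\mathcal S|$, and hence $|\mathcal S|\le6h$.

For a random round and position, let $\Psi$ be $\psi$ of the parent of the state, if that parent exists and is open at $v$. Otherwise let $\Psi=0$. In a fixed round, only blocks $I\in Z_v(\delta)$ contribute to $\Psi$. Each contributes $1/y(I)$ with probability at most $y(I)$. So $\mathbb E[\Psi]\le\bar u_v\le3h$, and $\Psi\le6h$ with probability at least $1/2$.

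In that event, by Lemma 3(c), the label lies in $L_v$ or the state is a child of a block in $\mathcal S$. This leaves at most $h+1+12h\le14h$ labels. ■

Complete each chain to a route by adding a turn arc and two arcs at $o$. In one round there are at most $K+2\sum_v\delta_v\le5K$ routes, of total cost at most $5K+2K=7K$.

Call $o$ and the nodes $v^+_{i(v)}$, for $v\in U'$, *terminals*. By Lemma 4(c), a route visits a client's terminal at most once. So by Claim 9, each such terminal lies on at least $Tq/(112h)$ routes over all rounds.

Shortcut all routes to their terminals under the costs $c$, and give each route weight $112h/(Tq)$. The result is a circulation on the terminals, of cost at most $784hK/q=O(hK^*)$. Every cut separates $o$ from some client's terminal. The routes through that terminal have total weight at least 1, and each crosses the cut at least twice.

By [9] we obtain a closed walk through all terminals of cost $O(hK^*)$. Expand it into a walk in $N$, split it at $o$, and apply Lemma 1. This covers $U'$ with $O(hK^*)$ feasible tours. ■

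## 5 Extensions

### 5.1 Relaxing the distance bound

**Corollary 10** *Let $0<\gamma<1/4$, and allow tours of length $(1+\gamma)D$, where $D$ is arbitrary.*

*(a) For fixed $w$ and $\epsilon$, and $\gamma\ge2^{-\mathrm{polylog}\,n}$, a graph of treewidth $w$ can be served by at most $(2+\epsilon)OPT$ such tours, found in polynomial time.*

*(b) Using [7], any directed graph can be served by $O(\log\log\frac1\gamma)\cdot OPT$ such tours, found in polynomial time.*

**Proof:** Delete the vertices with $d(r,v)+d(v,r)>D$, and then raise the bound to $D+\lfloor\gamma D\rfloor$. The optimum does not increase. All slacks now exceed $\gamma D$, and any two differ by at most $D$. So $\Lambda\le1+1/\gamma$. Apply Theorems 5 and 8. ■

### 5.2 Routing with paths

In *path-DVRP*, a vehicle follows a walk of length at most $D$ from $r$ and need not return. In *regret-bounded routing*, a walk from $r$ that ends at $v$ may have length at most $d(r,v)+D$. On trees, a ratio of 4 for the first problem follows from [1]. A constant ratio on trees for the second was given in [20].

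**Corollary 11** *Theorems 5 and 8 hold for path-DVRP, with the same ratios and running times. For fixed $w$ and $\epsilon$, regret-bounded routing on directed graphs of treewidth $w$ has a polynomial-time $(2+\epsilon)$-approximation, with no restriction on $D$.*

**Proof:** Add a new depot $r'$, an arc $r'r$ of length 0, and arcs $vr'$ of length $D+1$ for all $v\in V$. Use the bound $2D+1$. The treewidth grows by at most one. A nontrivial feasible tour enters $r'$ exactly once. So these tours correspond exactly to the walks from $r$ of length at most $D$.

For regret-bounded routing, first discard the vertices unreachable from $r$ and replace $\ell$ by $\ell^-$. This turns the problem into path-DVRP. After the construction above, every original vertex has slack $D+1$, and $r'$ has slack $2D+2$. So $\Lambda=2$, and the algorithm of Theorem 5 runs in polynomial time. ■
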